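# Covering the Regularization Path of an MDP with One Restart Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A method that lowers the temperature of a regularized MDP chases a whole path of optimal policies, and its analysis asks one restart distribution to cover all of them. We determine what this requirement costs. Let $H$ be the effective horizon, $A$ the number of actions and $D=H\log A$. For Shannon entropy and a temperature range of ratio $2^T$, the worst-case coverability of the path is $\Theta\big(D\log(1+\sqrt{T/D})\big)$, for every $T$ up to doubly exponential in $D$. The number of states and the reward gaps do not enter. On the entire path down to zero temperature, the worst case stays finite and grows as $A^{\Theta(H^2)}$. For every Lipschitz regularizer it is infinite once the horizon is long enough. We also construct restart distributions whose mismatch coefficients are optimal in the worst case.

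## 1 Introduction

Regularization smooths a Markov decision process (MDP) but biases its optimal policy [3]. The usual remedy is to decrease the regularization coefficient $\lambda$, or temperature, during optimization [5, 7, 13]. The AdaptReduce scheme of Yang, Li, Xie and Zhang [13] halves $\lambda$ repeatedly and calls a sub-solver at each value.

Policy gradient sub-solvers start their trajectories from a restart distribution $\nu$. Their guarantees depend on how well $\nu$ covers the states visited by the optimal policy [1, 4]. When the temperature changes, that policy changes too. Accordingly, Assumptions 3.2 and 3.3 of [13] require mismatch coefficients $\rho$ and $\rho_\nu$ that are valid for all $\lambda\le\lambda_0$ at once, and the resulting iteration bound is proportional to $\rho\rho_\nu^2$.

A single policy can always be covered at a cost independent of the number $S$ of states. Covering all policies can cost order $S$. Where does the regularization path lie between these two? In other words, **how small can the mismatch coefficients be made by the best restart distribution?** The answer is governed by the coverability $K$ of the path (Definition 2.1). Our contributions are the following.

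- We construct a restart distribution with $\rho\le4$ and $\rho_\nu\le2HK$. For every bounded strongly convex regularizer and every finite temperature range, we bound $K$ independently of $S$.
- For Shannon entropy we find the worst case of $K$ up to an absolute constant. It grows like $\sqrt{DT}$ during the first $D$ halvings and like $D\log(T/D)$ afterwards. This also determines the worst case of the best attainable $\rho\rho_\nu$.
- On the whole path, the regularizer decides whether a bound free of $S$ exists. For Shannon entropy it does, and its exponent is quadratic in the horizon. For the smooth regularizers used with projected gradient ascent in [13], it does not when the horizon is long.

| Regularizer | Temperatures | Upper bound on $K$ | Worst-case lower bound |
|---|---|---|---|
| Any | ratio $2^T$ | $1+\sqrt{HDT}$ | – |
| Shannon | ratio $2^T$ | $D\log(1+\sqrt{T/D})$ | $D\log(1+\sqrt{T/D})$ |
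| Shannon | all, $S$ states | $D\log(SAH)$ | $D\log S$ |
| Shannon | all, any $S$ | $HD\,A^{H^2}$ | $A^{H^2/3000}$ |
| Lipschitz | all, $S$ states | $S$ (trivial) | $(\log S)/H$ |

*Table 1: Coverability of the regularization path, up to absolute constants. Here $D=HC_\Phi$, where $C_\Phi$ is the range of the regularizer. The parameter ranges of the lower bounds are given in Section 3.2.*

### 1.1 Related Work

Kakade and Langford [4] and Agarwal et al. [1] measure mismatch against one comparator policy. Xie et al. [12] introduced the coverability of a policy class and expressed it as a sum of maximal visitation probabilities. The same sum appears in universal coding [10]. We apply this notion to the class of regularized optimal policies, with no structural assumption on the MDP.

Müller and Cayci [8] identified the entropy regularization path with a natural gradient flow and found its gap-dependent rate of convergence as $\lambda\to0$. Liu [6] used killed trajectories and a martingale argument to study how well the reference policy covers the regularized optimum at one temperature. Our bounds concern all temperatures together and do not depend on the rewards.

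The closest analogue is the work of Štefankovič, Vempala and Vigoda [11] on cooling schedules for Gibbs distributions. Their schedules have length roughly the square root of the log-partition range, and our square-root estimates use their Cauchy–Schwarz idea. However, the trajectories of a discounted or stochastic MDP do not form a Gibbs family. Section 4 explains why the logarithmic regime and the $A^{\Theta(H^2)}$ law cannot occur for such families.

We borrow two tools from analysis: Burkholder's weak-type inequality [2] and Rubio de Francia's iteration for constructing weights [9].

## 2 Preliminaries and Notation

**Markov Decision Processes.** An MDP has $S<\infty$ states, $2\le A<\infty$ actions, a transition kernel $P$, real rewards and an initial distribution $\mu$. We take $\gamma\in[1/2,1)$ and put $H=1/(1-\gamma)$. The discounted state visitation distribution of a policy $\pi$ is $d^\pi_\mu=(1-\gamma)\mu(I-\gamma P^\pi)^{-1}$. We write $f(\mu)=\mathbb E_{s\sim\mu}f(s)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, which we have not optimized.

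**Regularized Markov Decision Processes.** The policy $\pi^*_\lambda$ maximizes $V^\pi-\lambda\Phi^\pi$, where $\Phi^\pi(s)=\mathbb E^\pi_s\sum_t\gamma^t\Omega(\pi(\cdot|s_t))$. Throughout, $\Omega$ is continuous and $1$-strongly convex on the simplex with respect to $\|\cdot\|_1$. It has minimum $0$ and maximum $C_\Phi$, and we put $D=HC_\Phi$. The *Shannon* regularizer is $\Omega(p)=\log A+\sum_ap_a\log p_a$, for which $C_\Phi=\log A$.

**Gaps and scaled values.** Let $\beta=1/\lambda$. The *gap* of an action is $c(s,a)=V^*(s)-Q^*(s,a)\ge0$. Define

$$U^\pi_\beta(s)=\mathbb E^\pi_s\sum_{t\ge0}\gamma^t\big[\beta c(s_t,a_t)+\Omega(\pi(\cdot|s_t))\big]=\beta\big(V^*(s)-V^\pi(s)\big)+\Phi^\pi(s)$$

and $y_\beta=\min_\pi U^\pi_\beta$. An unregularized optimal policy shows that $0\le y_\beta\le D$. The regularized Bellman equation [3] reads

$$y_\beta(s)=\min_p\big\{\langle p,q_\beta(s,\cdot)\rangle+\Omega(p)\big\},\qquad q_\beta=\beta c+\gamma Py_\beta, \tag{1}$$

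and its unique minimizer is $\pi^*_{1/\beta}(\cdot|s)$. Telescoping gives, for every policy $\pi$,

$$U^\pi_\beta(\mu)-y_\beta(\mu)=H\,\mathbb E_{s\sim d^\pi_\mu}\big[\langle\pi(\cdot|s),q_\beta(s,\cdot)\rangle+\Omega(\pi(\cdot|s))-y_\beta(s)\big]. \tag{2}$$

**Temperature windows.** Put $\Lambda_T=[2^{-T}\lambda_0,\lambda_0]$ and $\Lambda_\infty=(0,\lambda_0]$. Scaling rewards and temperatures together changes no policy, so $\lambda_0$ plays no role in worst-case statements. The policy $\pi^*_\lambda$ is $\lambda D$-optimal, so accuracy $\varepsilon$ corresponds to $T=\log_2(\lambda_0D/\varepsilon)$.

**Mismatch coefficients.** For a window $\Lambda$ and a restart distribution $\nu>0$, the coefficients of [13] are

$$\rho=\Big\|\frac\mu\nu\Big\|_\infty,\qquad\rho_\nu=\sup_{\lambda\in\Lambda}\ \sup_\pi\Big\|\frac{d_\nu^{\pi^*_\lambda}}{d_\nu^\pi}\Big\|_\infty .$$

Adding $\lambda=0$ to $\Lambda_\infty$ changes nothing if $\pi_0^*$ is taken to be a limit point of the path.

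**Definition 2.1.** The *coverability* and the *length* of the path on $\Lambda$ are

$$K_\mu(\Lambda)=\sum_s\sup_{\lambda\in\Lambda}d_\mu^{\pi^*_\lambda}(s),\qquad L_\mu(\Lambda)=\sup\sum_i\big\|d_\mu^{\pi^*_{\lambda_{i+1}}}-d_\mu^{\pi^*_{\lambda_i}}\big\|_1,$$

where the last supremum is over finite monotone sequences in $\Lambda$.

Equivalently, $K_\mu(\Lambda)$ is the least $C$ such that $C$ times some distribution dominates every $d_\mu^{\pi^*_\lambda}$. Since $\max_id_i\le d_1+\sum_i(d_{i+1}-d_i)_+$ pointwise,

$$K_\mu(\Lambda)\le1+\tfrac12L_\mu(\Lambda). \tag{3}$$

## 3 Methodology

Covering the path that starts from $\mu$ is not enough, because $\rho_\nu$ asks $\nu$ to cover the path that starts from $\nu$ itself. PathCover removes this circularity by summing a geometric series, as in [9].

> **Algorithm 1: PathCover**
>
> **Input:** an MDP, a regularizer and a window $\Lambda$.
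>
> 1. Set $\Gamma(s,s')=\sup_{\lambda\in\Lambda}d_s^{\pi^*_\lambda}(s')$ and $K=\max_sK_s(\Lambda)$.
> 2. Let $\bar\mu$ be the average of $\mu$ and the uniform distribution.
> 3. Set $\tilde\nu=\sum_{k\ge0}\bar\mu\,\big(\Gamma/(2K)\big)^k$.
>
> **Return:** $\nu=\tilde\nu/\|\tilde\nu\|_1$.

The construction uses the solved MDP. It identifies which coefficients are attainable, and it is not a procedure for learning $\nu$.

### 3.1 Mismatch Analysis

**Theorem 3.1.** *The output of PathCover has full support and satisfies $\rho\le4$ and $\rho_\nu\le2H\max_sK_s(\Lambda)$. Conversely, every $\nu>0$ satisfies $\rho\rho_\nu\ge K_\mu(\Lambda)$.*

**Theorem 3.2 (General regularizers).** *For every MDP and every $\mu$, we have $L_\mu(\Lambda_T)\le2\sqrt{HDT}$. Hence $K_\mu(\Lambda_T)\le1+\sqrt{HDT}$.*

Thus the factor $\rho\rho_\nu^2$ of [13] can always be made $O(H^2+H^4C_\Phi T)$ on $\Lambda_T$. One distribution achieves this for every temperature schedule in the window, including schedules chosen during the run.

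**Remark 3.1.** A comment in [13] states that the uniform distribution has $\rho_\nu=1$. This fails in general. Suppose that from every state, one action leads to state 1 with reward one and the other leads to state 2 with reward zero. Under Shannon regularization, $\pi^*_\lambda$ gives state 1 visitation probability at least $\gamma/2$. Always taking the second action gives it $1/(HS)$. So the uniform distribution has $\rho_\nu\ge HS/4$.

### 3.2 Examples of $\Omega$

#### 3.2.1 Shannon Entropy on a Finite Window

Let $\mathcal K(T)$ be the supremum of $K_\mu(\Lambda_T)$ over all Shannon-regularized MDPs with given $\gamma$ and $A$. Put

$$\Psi(D,T)=D\log\big(1+\sqrt{T/D}\big).$$

**Theorem 3.3 (Sharp coverability).** *With Shannon regularization, every MDP and every $\mu$ satisfy*

$$L_\mu(\Lambda_T)\le5\,\Psi(D,T)\qquad\text{for all }T>0.$$

*Moreover, $\mathcal K(T)\asymp\Psi(D,T)$ whenever $1\le T\le\exp(e^{D/48})$.*

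**Corollary 3.1 (Best attainable mismatch).** *Let $A\ge3$ and $1\le T\le\exp(e^{D/96})$. With Shannon regularization on $\Lambda_T$,*

$$\sup_{\text{MDP},\,\mu}\ \inf_{\nu>0}\ \rho\rho_\nu\ \asymp\ H\,\Psi(D,T),$$

*and PathCover attains this order.*

**Remark 3.2.** If only the $T+1$ temperatures $2^{-t}\lambda_0$ need to be covered, $T+1$ is a trivial upper bound. Theorem 3.3 improves it when $T\gg D$. Our hard instance for that regime uses only powers of two, so the order $D\log(T/D)$ is sharp for the halving schedule itself.

#### 3.2.2 Shannon Entropy on the Whole Path

Some restriction on $T$ in the lower bound of Theorem 3.3 is necessary, because the growth eventually stops.

**Theorem 3.4 (Whole path).** *With Shannon regularization, the following hold.*

*(i) Every MDP satisfies $L_\mu(\Lambda_\infty)\le5D\log(1+4SAH)$. Conversely, there is an absolute constant $C_0$ such that, for $C_0D^4\le S\le\exp(e^{D/48})$, some MDP with at most $S$ states has $K_\mu(\Lambda_\infty)\gtrsim D\log S$.*

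*(ii) Every MDP satisfies $L_\mu(\Lambda_\infty)\le2HD\,A^{H^2}$, and*

$$A^{H^2/3000}\ \lesssim\ \mathcal K(\infty)\ \le\ 1+HD\,A^{H^2}.$$

In an episodic MDP with $H$ steps, the uniform policy covers *every* policy within a factor $A^H$. Part (ii) shows that, for long horizons, the one-parameter path of a discounted MDP can be much harder to cover than that.

#### 3.2.3 Lipschitz Regularizers

The analysis of projected gradient ascent in [13] requires $\nabla\Omega$ to be bounded, as it is for a quadratic regularizer. In this case the growth need not stop.

**Theorem 3.5.** *Suppose that $\Omega$ is Lipschitz with respect to $\|\cdot\|_1$, that $H\ge7$, and that $HC_\Phi>48\operatorname{Lip}(\Omega)$. For every $S\ge4$, some MDP with at most $S$ states has*

$$K_\mu(\Lambda_\infty)\ge\frac{\lfloor\log_4S\rfloor}{3H}.$$

By Theorem 3.1, Assumptions 3.2 and 3.3 of [13] then cannot be met in every MDP with constants free of $S$, whichever restart distribution is used. Theorem 3.2 shows that restricting them to a finite window repairs this.

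## 4 Discussion of Regularization Paths and Gibbs Families

Consider distributions $p_\beta\propto e^{-\beta Z}$ on $n$ points, with $\min Z=0$. The score $\partial_\beta\log p_\beta$ equals $\mathbb EZ-Z$, so its $L^1$ norm is at most $2\mathbb EZ$. Since $\int_0^\infty\mathbb EZ\,d\beta\le\log n$, the whole family has coverability at most $1+\log n$. A deterministic undiscounted MDP with $H$ steps and a fixed initial state is such a family, with $\log n=D$. This analogy would predict $\mathcal K(\infty)=O(D)$.

The prediction fails because a policy can reweight only its own choices. It cannot reweight random transitions, or the random termination that represents discounting. The score therefore keeps only some increments of the martingale of the total gap. Such martingale transforms are unbounded on $L^1$, and the logarithmic regime of Theorem 3.3 measures this loss.

The hard instances have a common mechanism. As the temperature falls, the scaled value at the initial state rises by order $D$. We arrange that almost all of this rise is transmitted from a very deep level. The rise must then pass through every intermediate level, and each level adds its own share to $K$.

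Discounting shrinks the range of the transmitted values, so each level needs additional local gaps to restore it. These gaps take effect while the policy is avoiding them. A Shannon policy can avoid a branch by a factor $e^{-\Theta(D)}$ at each of $\Theta(H)$ steps, which explains the exponent $HD=H^2\log A$. With a Lipschitz regularizer the avoidance is exact, so the depth is unlimited.

## 5 Conclusion

We determined how well one restart distribution can cover the entropy regularization path, both on finite windows and down to zero temperature. On finite windows, mismatch coefficients independent of the number of states exist for every bounded strongly convex regularizer. On the whole path, they exist for Shannon entropy and can fail to exist for Lipschitz regularizers. The exact growth in $S$ for Lipschitz regularizers remains open, as does the cost of learning a good restart distribution from samples.

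# Appendix

## A Proof of Section 3.1

### A.1 Proof of Theorem 3.1

The rows of $\Gamma$ sum to at most $K$, so $\|\tilde\nu\|_1\le2$. Since $\tilde\nu\ge\bar\mu$, we get $\nu>0$ and $\nu\ge\mu/4$. Also $\tilde\nu\Gamma=2K(\tilde\nu-\bar\mu)\le2K\tilde\nu$. Every policy satisfies $d^\pi_\nu\ge\nu/H$, and therefore

$$d_\nu^{\pi^*_\lambda}\le\nu\Gamma\le2K\nu\le2HK\,d^\pi_\nu .$$

For the converse, any $\nu>0$, any $\pi$ and any $\lambda\in\Lambda$ satisfy

$$d_\mu^{\pi^*_\lambda}\le\rho\,d_\nu^{\pi^*_\lambda}\le\rho\rho_\nu\,d_\nu^\pi. \tag{4}$$

Take the supremum over $\lambda$ and sum over states. ∎

### A.2 Proof of Theorem 3.2

Let $\pi$ and $\pi'$ be optimal at $\beta<\beta'$. Write $d,d'$ for their visitation distributions, $\Phi,\Phi'$ for their regularization totals, and $G,G'$ for their unregularized suboptimalities, all from $\mu$.

Optimality at $\beta'$ gives $G'-G\le-(\Phi'-\Phi)/\beta'$. By (2) and strong convexity,

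$$\frac H2\,\mathbb E_{s\sim d'}\|\pi'(\cdot|s)-\pi(\cdot|s)\|_1^2\le\beta(G'-G)+\Phi'-\Phi\le\Big(1-\frac\beta{\beta'}\Big)(\Phi'-\Phi).$$

In particular $\Phi'\ge\Phi$. The identity $d'-d=\gamma d'(P^{\pi'}-P^\pi)(I-\gamma P^\pi)^{-1}$ now yields

$$\|d'-d\|_1\le H\,\mathbb E_{s\sim d'}\|\pi'(\cdot|s)-\pi(\cdot|s)\|_1\le\sqrt{2H\log(\beta'/\beta)\,(\Phi'-\Phi)}.$$

Along a monotone sequence in $\Lambda_T$, the logarithms sum to at most $T\log2$ and the increments of $\Phi$ sum to at most $D$. Cauchy–Schwarz and (3) finish the proof. ∎

## B Proof of the Upper Bounds in Section 3.2

For Shannon entropy, suppressing $\beta$, equation (1) becomes

$$e^{-y(s)}=\frac1A\sum_ae^{-q(s,a)},\qquad\pi(a|s)=\frac1Ae^{y(s)-q(s,a)}. \tag{5}$$

The fixed-point equation has invertible Jacobian $I-\gamma P^\pi$, so $y$ is smooth in $\beta\ge0$. Use a dot for $\partial_\beta$, and put $G=\dot y$ and $\xi=\partial_\beta\log\pi$. Differentiating (5) gives

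$$\dot q=c+\gamma PG,\qquad G(s)=\sum_a\pi(a|s)\dot q(s,a),\qquad\xi(s,a)=G(s)-\dot q(s,a). \tag{6}$$

Thus $G(s)=\mathbb E^\pi_s\sum_t\gamma^tc(s_t,a_t)\ge0$, and both $y$ and $q$ are nondecreasing in $\beta$.

### B.1 Speed of the Path

Run $\pi$ from $\mu$ until an independent time $\tau$ with $\mathbb P(\tau\ge t)=\gamma^t$. Then $s_\tau\sim d^\pi_\mu$. Define

$$Z=\sum_{t\le\tau}c(s_t,a_t),\qquad X=\sum_{t\le\tau}\xi(s_t,a_t),\qquad g=\mathbb EZ=G(\mu),\qquad\sigma^2=\mathbb EX^2 .$$

**Lemma B.1.** *We have $\|\dot d^\pi_\mu\|_1\le\mathbb E|X|\le5g\log(1+\sigma/g)$, where the last expression is $0$ if $g=0$. Furthermore, $\int_0^\infty g\,d\beta\le D$ and $\int_0^\infty\beta\sigma^2\,d\beta\le D$.*

*Proof.* The variable $X$ is the score of the stopped trajectory. Termwise differentiation is valid because $\xi$ is bounded and $\tau$ is geometric. Hence $\dot d^\pi_\mu(s)=\mathbb E[X\mathbf 1\{s_\tau=s\}]$, which gives the first inequality.

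We use the following theorem of Burkholder [2]. If $(f_n)$ is a real martingale and $(f_n')$ is its transform by a predictable sequence with values in $[-1,1]$, then

$$x\,\mathbb P\big(\sup_n|f_n'|\ge x\big)\le2\sup_n\mathbb E|f_n|\qquad(x>0).$$

Reveal the trajectory in alternating steps: first a state or termination, then an action. Consider the Doob martingale of $Z\ge0$. By (6), revealing $a_t$ changes it by $\dot q(s_t,a_t)-G(s_t)=-\xi(s_t,a_t)$. So $-X$ is the limit of the transform that keeps only the action steps. Together with Chebyshev's inequality, this gives

$$\mathbb P(|X|>x)\le\min\{1,\ 2g/x,\ \sigma^2/x^2\}.$$

If $g=0$ then $X=0$. Otherwise put $v=\sigma/g$. For $v\le2$ we have $\mathbb E|X|\le gv\le2g\log(1+v)$. For $v>2$, integrate the tail with breakpoints $2g$ and $\sigma^2/(2g)$ to obtain

$$\mathbb E|X|\le4g\log(ev/2)\le5g\log(1+v).$$

The last step uses $(ev/2)^4\le5v^4\le(1+v)^5$.

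Since $g=\dot y(\mu)$ and $0\le y\le D$, we have $\int g\le D$. Differentiating (6) gives

$$\dot G(s)=-\sum_a\pi(a|s)\xi(s,a)^2+\gamma(P^\pi\dot G)(s).$$

By orthogonality of martingale differences, $-\dot g=\sum_t\gamma^t\mathbb E\,\xi(s_t,a_t)^2=\sigma^2$. Hence $\Phi^\pi(\mu)=y(\mu)-\beta g$ has derivative $\beta\sigma^2$. It takes values in $[0,D]$, which proves the last claim. ∎

By Jensen's inequality, and because $g\log(1+\sigma/g)$ is nondecreasing in $g$, every interval $I$ of inverse temperatures satisfies

$$\int_I\|\dot d^\pi_\mu\|_1\,d\beta\le5D\log\Big(1+\frac1D\int_I\sigma\,d\beta\Big). \tag{7}$$

### B.2 Upper Bounds in Theorems 3.3 and 3.4(i)

For the window $\Lambda_T$, Cauchy–Schwarz gives

$$\int_I\sigma\le\Big(\int_I\beta\sigma^2\Big)^{1/2}\Big(\int_I\frac{d\beta}\beta\Big)^{1/2}\le\sqrt{DT}.$$

Substituting this into (7) proves $L_\mu(\Lambda_T)\le5\Psi(D,T)$.

For the whole path, let $n_{s,a}$ count the visits to $(s,a)$ up to time $\tau$. The expected remaining duration at any visit is $H$, so $\mathbb En_{s,a}^2\le2H\,\mathbb En_{s,a}\le2H^2\pi(a|s)$. Orthogonality gives $\sigma\le\|Z\|_{L^2}$. Therefore

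$$\sigma\le\sqrt2H\sum_{s,a}c(s,a)\sqrt{\pi(a|s)}.$$

By (5), $\pi(a|s)\le\min\{1,e^{D-\beta c(s,a)}\}$. Each summand thus has integral at most $D+2$ over $\beta\ge0$. Since $D\ge2\log2$, we obtain $\int_0^\infty\sigma\le4SAHD$. Now apply (7). ∎

### B.3 Upper Bound in Theorem 3.4(ii)

Let $G_t=(\gamma P^\pi)^tG$, the part of $G$ incurred from step $t$ onwards. By (6), $\sum_a\pi(a|s)|\xi(s,a)|\le2G(s)$. Hence

$$\mathbb E|X|\le2\sum_{t\ge0}G_t(\mu). \tag{8}$$

Define an auxiliary Markov chain with $\Xi_0=D$. It moves to $\Xi_{t+1}=\gamma\Xi_t$ with probability $e^{-\gamma\Xi_t}$, and otherwise resets to $\Xi_{t+1}=D$.

**Lemma B.2.** *For every $s$, $t$ and $\beta_0\le\beta_1$,*

$$\int_{\beta_0}^{\beta_1}\big(G(s)-G_t(s)\big)\,d\beta\ \ge\ \mathbb E\big(y_{\beta_1}(s)-y_{\beta_0}(s)-\Xi_t\big)_+ .$$

*Proof.* We use a consequence of integration by parts. If $f$ has nonnegative integral over every initial segment of an interval, then $\int wf\ge0$ for every smooth nonincreasing $w\ge0$. The same holds for final segments and nondecreasing $w\ge0$.

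For $t=0$ both sides vanish. Assume the claim for $t$ and fix $s$. Regard $y=y_\beta(s)$ and $q_a=q_\beta(s,a)$ as functions of $\beta$, and put

$$\zeta=\gamma\Xi_t,\qquad f_a=c(s,a)+\gamma P(G-G_t)(s,a),\qquad f=\sum_a\pi(a|s)f_a=G(s)-G_{t+1}(s).$$

Since $c\ge0$, the induction hypothesis and Jensen's inequality give, for $x\le x'$,

$$\int_x^{x'}f_a\ \ge\ \mathbb E\big(q_a(x')-q_a(x)-\zeta\big)_+=\int_x^{x'}\dot q_a(\beta)\,\mathbb P\big(q_a(\beta)-q_a(x)>\zeta\big)\,d\beta .$$

Apply the nonincreasing weight $w_a=e^{-q_a}/A$ on $[x,\beta_1]$. This yields

$$\int_x^{\beta_1}w_af_a\ \ge\ \mathbb E\big(e^{-\zeta}w_a(x)-w_a(\beta_1)\big)_+ .$$

Let $z=\sum_aw_a=e^{-y}$, so that $\sum_aw_af_a=zf$. Summing over $a$ gives

$$\int_x^{\beta_1}zf\ \ge\ \mathbb E\big(e^{-\zeta}z(x)-z(\beta_1)\big)_+=\int_x^{\beta_1}z\tilde f,$$

where $\tilde f(\beta)=\dot y(\beta)\,\mathbb E\big[e^{-\zeta}\mathbf 1\{y(\beta_1)-y(\beta)>\zeta\}\big]$.

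This holds for every $x\in[\beta_0,\beta_1]$. Applying the nondecreasing weight $1/z$, we get

$$\int_{\beta_0}^{\beta_1}f\ \ge\ \int_{\beta_0}^{\beta_1}\tilde f=\mathbb E\big[e^{-\zeta}\big(y(\beta_1)-y(\beta_0)-\zeta\big)_+\big].$$

The right side equals $\mathbb E(y(\beta_1)-y(\beta_0)-\Xi_{t+1})_+$. Indeed, a reset contributes zero, because $y(\beta_1)-y(\beta_0)\le D$. ∎

Since $G=\dot y$, the lemma implies $\int_0^\infty G_t(s)\,d\beta\le\mathbb E\,\Xi_t$.

Split the auxiliary chain into runs that begin at $D$. A run never resets with probability $\exp(-\sum_{i\ge1}\gamma^iD)=e^{-\gamma HD}$. So the expected number of runs is $e^{\gamma HD}$. Each run contributes at most $HD$ to $\sum_t\Xi_t$. By (8) and Lemma B.1,

$$L_\mu(\Lambda_\infty)\le2HDe^{\gamma HD}\le2HD\,A^{H^2}.\qquad∎$$

## C Proof of the Lower Bounds in Section 3.2

We specify MDPs by their gaps. Any $c\ge0$ that has a zero in every state is the gap function of the reward $-c$. A *free state* is an absorbing state whose gaps are all zero. It has $y=0$.

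For Shannon entropy we may also *forbid* actions, provided that a zero-gap action remains in every state. To justify this, let the gaps of these actions tend to infinity. At each fixed $\beta>0$, the values $y_\beta$ increase and stay below $D$. They converge to the solution of (5) without those actions, and the visitation distributions converge too. Each construction uses finitely many temperatures, so its bound holds for finite gaps with arbitrarily small loss.

### C.1 Combs

In Sections C.1–C.4 the regularizer is Shannon entropy. Put $b=\lfloor\log_2A\rfloor$ and forbid all but $2^b$ actions in every state. Up to an additive constant in $y$, this is an MDP with $2^b$ actions. We work in that MDP and identify its actions with $\{0,1\}^b$. Let

$$h=\lceil H\rceil,\qquad N=bh,\qquad\theta_k=\gamma^{\lfloor k/b\rfloor},\qquad B_k=\log2\sum_{i<k}\theta_i .$$

With the original value of $D$, we have $D/2\le N\le3D$. For $k<N$, we have $\theta_k\ge\gamma^H\ge1/4$, and hence $B_{k+1}-B_k\ge1/6$.

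A *comb* consists of states $o_0,\dots,o_{h-1}$ and is entered at $o_0$. At $o_i$, the all-zero action has gap zero and leads to $o_{i+1}$, where $o_h$ is a free state shared by all combs. For $j<b$, the actions at $o_i$ with exactly $j$ leading zeros form *tooth* $k=ib+j$. They share one gap and one transition law, and hence one value $q_k$.

Let $e^{-Y_k}$ be the average of $e^{-q}$ over the actions at $o_i$ with at least $j$ leading zeros. Then $Y_{ib}=y(o_i)$, $Y_N=0$, and

$$e^{-Y_k}=\tfrac12e^{-q_k}+\tfrac12e^{-(\theta_{k+1}/\theta_k)Y_{k+1}}. \tag{9}$$

Given that it has passed the earlier teeth, the optimal policy takes tooth $k$ with probability $\frac12e^{Y_k-q_k}$.

### C.2 Short Windows

**Lemma C.1.** *If $1\le T\le N$, then $\mathcal K(T)\gtrsim\sqrt{NT}$.*

*Proof.* Put $m=\lceil36\sqrt{N/T}\rceil$, $n=\lfloor N/m\rfloor$ and $\epsilon=36/m\le1$. If $n=0$, the bound $\mathcal K\ge1$ suffices.

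Otherwise start at $o_0$ in one comb, and allow only the teeth $k_j=jm-1$ for $1\le j\le n$. Also forbid the all-zero action at the state that contains tooth $k_n$. Tooth $k_j$ leads to its own free state $x_j$ and has gap $c_j/\theta_{k_j}$, where

$$c_n=0,\qquad c_j-c_{j+1}=(B_{(j+1)m}-B_{jm})\,e^{-(2j+1)\epsilon}.$$

Consider the policy that surely takes tooth $k_j$ and randomizes uniformly within it and afterwards. Its objective is $u_j(\beta)=B_{jm}+\beta c_j$. At $\beta_i=e^{2i\epsilon}$,

$$u_{j+1}(\beta_i)-u_j(\beta_i)=(B_{(j+1)m}-B_{jm})\big(1-e^{(2i-2j-1)\epsilon}\big).$$

This is at least $(m/6)(\epsilon/2)=3$ for $j\ge i$, and at most $-3$ for $j<i$. Hence $u_j(\beta_i)-u_i(\beta_i)\ge3|j-i|$.

Let $p_j$ be the probability that the optimal policy at $\beta_i$ takes tooth $k_j$. Each binary decision to take or pass a tooth costs $\log2$ minus its conditional entropy, discounted by $\theta_k\le1$. By the chain rule for entropy, the objective of this policy is at least $\sum_jp_ju_j(\beta_i)-\operatorname{Ent}(p)$. By optimality it is at most $u_i(\beta_i)$. Gibbs' inequality therefore gives

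$$3\sum_jp_j|j-i|\le\operatorname{Ent}(p)\le\sum_jp_j|j-i|+\log\sum_{k\in\mathbb Z}e^{-|k|}\le\sum_jp_j|j-i|+1 .$$

Thus $p_i\ge1/2$, and $x_i$ has visitation probability $\gamma\theta_{k_i}p_i\ge1/16$ at $\beta_i$.

Finally, $\log(\beta_n/\beta_1)\le72N/m^2\le T\log2$. So $\mathcal K(T)\ge n/16\gtrsim\sqrt{NT}$. ∎

### C.3 Long Windows

**Lemma C.2.** *For every integer $1\le J\le e^{N/24}/8$, some MDP with at most $4N^22^{193J}$ states has $K_\mu(\Lambda_T)\gtrsim NJ$ for $T=N2^{203J}$.*

*Proof.* **Construction.** Let $\mathcal W$ be the set of words $w=k_1\cdots k_n$ with

$$1\le n\le J,\qquad0\le k_i<N,\qquad k_2+\dots+k_n\le192J .$$

This set is closed under taking nonempty prefixes and under decreasing the last letter. Encoding $k_2\cdots k_n$ as $0^{k_2}1\cdots0^{k_n}1$, padded with zeros, shows that $|\mathcal W|\le N2^{193J}$.

Create a comb for the empty word, where the process starts. For each $w\in\mathcal W$, create a comb and a free state $x_w$. If $wk\in\mathcal W$, tooth $k$ of comb $w$ leads to $x_{wk}$ or to comb $wk$, each with probability $1/2$. We call it the tooth of $wk$. All other teeth have gap zero and lead to the shared free state. There are $(|\mathcal W|+1)(h+1)\le4N^22^{193J}$ states.

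Rank the words of $\mathcal W$ from $1$ to $|\mathcal W|$ in post-order. That is, subtrees are listed by increasing letter, and each word follows its descendants. In the idealized *stage* $i$, the teeth of rank at most $i$ are forbidden and all other gaps are zero.

**Visitation in the idealized stages.** Put $\kappa=\gamma/2\ge1/4$ and

$$\ell(y)=-\log\frac{1+e^{-\kappa y}}2,\qquad\psi_k(y)=B_k+\theta_k\ell(y),\qquad\psi_w=\psi_{k_1}\circ\dots\circ\psi_{k_n}.$$

These maps are increasing and concave, and $\psi_k$ maps $[0,\infty)$ onto $[B_k,B_{k+1})$.

Fix $w=k_1\cdots k_n$. Consider the last stage in which neither $w$ nor any of its descendants is forbidden. Comb $w$ then has value zero. In comb $k_1\cdots k_{l-1}$, the teeth before $k_l$ are forbidden and those after $k_l$ have $q=0$.

If comb $k_1\cdots k_l$ has value $y$, then tooth $k_l$ has $q=\kappa y$, and (9) gives the parent comb the value $\psi_{k_l}(y)$. The discounted probability of moving from the parent comb to this child is

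$$\frac{\theta_{k_l}\kappa}{1+e^{\kappa y}}=\psi_{k_l}'(y).$$

The same holds for moving to $x_{k_1\cdots k_l}$. The visitation probability of an absorbing state equals its discounted hitting probability. By the chain rule, $x_w$ therefore has visitation probability $\psi_w'(0)$ in this stage.

**Summing over words.** Let $I_w=\psi_w([0,\infty))$. Write $\psi_w=f\circ\ell$, where $f$ is increasing and concave on $[0,\log2]$. Concavity gives $|I_w|\le f'(0)\log2$. Since $\ell'(0)=\kappa/2$,

$$\psi_w'(0)\ge|I_w|/6. \tag{10}$$

Concavity also gives, for $k\le N$,

$$\frac{|\psi_w([B_k,\infty))|}{|I_w|}\le\frac{\log2-\ell(B_k)}{\log2}=\log_2\big(1+e^{-\kappa B_k}\big)\le2e^{-k/24}. \tag{11}$$

Choose a uniform point of $[0,B_N)$, and read its letters from the nested intervals $I_{k_1}\supset I_{k_1k_2}\supset\cdots$ that contain it. The first letter always exists. Given a prefix $w$, the next letter fails to exist only if the point lies in $\psi_w([B_N,\infty))$. By (11), this has conditional probability at most $2e^{-N/24}$.

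Count a missing letter as zero. By (11) again, each letter after the first has mean at most $\sum_{k\ge1}2e^{-k/24}\le48$. A union bound and Markov's inequality show that, with probability at least $1-\frac14-\frac14$, the first $J$ letters exist and form a word of $\mathcal W$. On this event all $J$ prefixes lie in $\mathcal W$. With (10), we conclude that

$$\sum_{w\in\mathcal W}\psi_w'(0)\ge\frac16\sum_{w\in\mathcal W}|I_w|\ge\frac{JB_N}{12}\ge\frac{NJ}{72}. \tag{12}$$

**Realizing the stages by temperatures.** Put $M=2^{402J}$. Give the tooth of rank $r$ the gap $M^{-2r}$, and let $\beta_i=M^{2i+1}$ for $0\le i<|\mathcal W|$.

Let $\bar\pi$ and $\bar y$ be the optimal policy and value of stage $i$. Each tooth is used at most once, so

$$U^{\bar\pi}_{\beta_i}(\mu)\le\bar y(\mu)+\sum_{r>i}\beta_iM^{-2r}\le\bar y(\mu)+2/M. \tag{13}$$

To bound $y_{\beta_i}$ from below, put

$$\varepsilon(s)=2^{-b}\sum_ae^{\bar y(s)-\beta_ic(s,a)},$$

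where the sum is over the actions forbidden in stage $i$. By (5), the Bellman operator at $\beta_i$ maps $\bar y$ to a function that is at least $\bar y-\log(1+\varepsilon)\ge\bar y-\varepsilon$. If $\pi$ is optimal at $\beta_i$, it follows that

$$\bar y-y_{\beta_i}\le\varepsilon+\gamma P^\pi(\bar y-y_{\beta_i}).$$

Non-absorbing states are visited at most once, and $\varepsilon$ vanishes on free states. Hence $\bar y(\mu)-y_{\beta_i}(\mu)\le\sum_s\varepsilon(s)$.

Consider the forbidden tooth of rank $i-\alpha$, where $\alpha\ge0$. Say that it is tooth $k$ of its comb, at state $s$, with $j$ leading zeros. Only $\alpha$ words of higher rank are forbidden. So the teeth after $k+\alpha$ and all their descendants are untouched, and (9) gives $Y_k\le(\alpha+1)\log2$ in stage $i$.

We also have $e^{-\bar y(s)}\ge2^{-j}e^{-Y_k}$, and the tooth contains a fraction $2^{-j-1}$ of the actions. Its contribution to $\varepsilon(s)$ is thus at most

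$$2^\alpha\exp(-M^{2\alpha+1})\le2^\alpha M^{-2\alpha-1}.$$

Summing over $\alpha$ gives $\sum_s\varepsilon(s)\le2/M$. Combined with (13), this yields $U^{\bar\pi}_{\beta_i}(\mu)-y_{\beta_i}(\mu)\le4/M$.

By (2) and (5), the left side is the Kullback–Leibler divergence between the laws of the stopped trajectories of $\bar\pi$ and $\pi$. By Pinsker's inequality, their visitation probabilities differ by at most $\sqrt{2/M}$ at each state. Using (12),

$$\sum_{w\in\mathcal W}\max_i\,d_\mu^{\pi^*_{1/\beta_i}}(x_w)\ge\frac{NJ}{72}-N2^{193J}\sqrt{2/M}\ge\frac{NJ}{144}.$$

These temperatures span at most $804J|\mathcal W|\le N2^{203J}$ halvings. ∎

### C.4 Proof of Theorem 3.3, Theorem 3.4(i) and Corollary 3.1

*Theorem 3.3.* The upper bound on $\mathcal K(T)$ follows from Section B.2 and (3), since $\Psi(D,T)\ge\log2$ for $T\ge1$.

For $T<2^{203}N$, the lower bound follows from Lemma C.1 and monotonicity in $T$, because $\Psi(D,T)\le\sqrt{DT}$. For larger $T$, take $J=\lfloor\log_2(T/N)/203\rfloor$. The assumption $\log T\le e^{D/48}\le e^{N/24}$ gives $J\le e^{N/24}/8$. Lemma C.2 then yields $\mathcal K(T)\gtrsim NJ\asymp\Psi(D,T)$. ∎

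*Theorem 3.4(i).* Take $J=\lfloor\log_2(S/(4N^2))/193\rfloor$. If $C_0$ is large enough, then $1\le J\le e^{N/24}/8$ and $J\gtrsim\log S$. Apply Lemma C.2. ∎

*Corollary 3.1.* Theorems 3.1 and 3.3 give the upper bound. For the lower bound, take the instance of Theorem 3.3 with $A-1$ actions. This is allowed because $H\log(A-1)\ge D/2$.

Add a new free state, and a new action with a very large gap that leads there from every old state. The old states still contribute $\gtrsim\Psi(D,T)$ to $K_\mu(\Lambda_T)$. The policy $\pi$ that always takes the new action has $d^\pi_\nu(s)=\nu(s)/H$ at every old state. Taking the supremum over $\lambda$ in (4) and summing over these states gives $\rho\rho_\nu\gtrsim H\Psi(D,T)$. ∎

### C.5 Proof of Theorems 3.4(ii) and 3.5

We return to a general regularizer and to all $A$ actions. Split the actions into two groups of sizes $\lfloor A/2\rfloor$ and $\lceil A/2\rceil$. Consider the vectors $q$ that are constant on each group, with the two constants differing by at least $D/24$. Let $\omega$ be the supremum, over these vectors, of the probability that the minimizer in (1) gives to the more costly group.

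**Lemma C.3.** *Let $1\le n\le H/7$ and $J\ge1$ be integers, and put $\eta=2^n\omega^{n/4}$. Some MDP has*

$$K_\mu(\Lambda_\infty)\ge\frac{\min\{J,1/\eta\}}{3H},$$

*where $1/0=\infty$. If $n=1$, it has at most $4^J$ states.*

*Proof.* **Construction.** Put $R=D/3$, $\chi=\frac34\gamma^{-n}$ and $\delta=\chi R/3$. Since $\gamma^n\ge1-n/H\ge6/7$, we have $\chi\le7/8$. Note that $\gamma^n\delta=R/4$.

For now we allow *reservoirs*, which are terminal states whose value $y\in[0,D]$ we set freely. We replace them by ordinary states at the end.

A *block* is a tree whose states are the words of length less than $n$ over the alphabet $\{0,1\}^2$. All of its gaps are zero. Each step appends one letter. The group of the chosen action determines the first bit of the letter, and a fair coin determines the second.

Words $w$ of length $n$ are *exits*. The step that produces an exit leads with probability $\chi$ to the root of a new block, and otherwise to a new reservoir. We call that reservoir *local* to the current block. The value of the exit is

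$$v_w=\chi\,y(\text{child root})+(1-\chi)\,y(\text{local reservoir}).$$

Blocks are nested on levels $0,\dots,J-1$, and the process starts at the top root. The children on level $J$ are single reservoirs. Initially all reservoirs have value zero.

**Sweeps.** We define recursively a *sweep*, which raises the value of a root continuously from $0$ to $R$ by increasing one reservoir at a time. On level $J$ the value is raised directly.

A block is swept in four rounds, indexed by $j\in\{0,1\}^2$. Round $j$ visits the exits in lexicographic order of $w\oplus(j,\dots,j)$ and raises each $v_w$ by $\delta$. For each exit choose a round $j(w)$ such that $w_l\oplus j(w)=(0,1)$ for at least $n/4$ positions $l$. Such a round exists by the pigeonhole principle. The raises are carried out as follows.

- In round $j(w)$, we raise the local reservoir of $w$ by $\delta/(1-\chi)\le7R/3\le D$.
- In each of the other three rounds, we continue the sweep of the child until its value has grown by $R/3$.

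At the end every exit has value $4\delta$. Since $\min\Omega=0$, the root then has value $4\gamma^n\delta=R$, as required.

**Local reservoirs have little effect.** The right side of (1) is continuously differentiable in $q$, and its gradient is the minimizer. So the derivative of one value with respect to a value lower in the tree is the discounted probability of reaching the latter.

Suppose that $w$ is being raised in round $j=j(w)$, and let $l$ be a position with $w_l\oplus j=(0,1)$. At the state $w_1\cdots w_{l-1}$, no exit below the other action group has been raised in this round. Below the group of $w$, every exit under the other coin outcome has been raised. The group of $w$ is therefore more costly by at least $\gamma^n\delta/2=D/24$. It is chosen with probability at most $\omega$.

During this raise, the probability of reaching $w$ from the root of its block is thus at most $2^{-n}\omega^{n/4}$. There are $4^n$ exits, so the local reservoirs together raise that root by at most

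$$4^n\,2^{-n}\omega^{n/4}\,\gamma^n\delta\le\eta R .$$

For each block, take the maximum over the top sweep of the discounted probability of reaching its root. Let $F_i$ be the sum of these maxima on level $i$, and let $F=\sum_{i<J}F_i$.

Fix $i<J$. Every increase at the top either comes from a local reservoir of a block on a level less than $i$, or passes through a root on level $i$. Each such root rises by at most $R$. Therefore

$$R\le\eta R\sum_{l<i}F_l+RF_i .$$

Either $\eta F\ge1/2$, or $F_i\ge1/2$ for every $i<J$. In both cases $F\ge\frac12\min\{J,1/\eta\}$.

**Removing the reservoirs.** Let $u$ be the number of blocks. For each block, choose a moment of the sweep that attains its maximum, and list these $u$ moments in chronological order.

By convexity, $\Omega$ attains $C_\Phi$ at some vertex $a^\circ$ of the simplex. Create absorbing states $x_1,\dots,x_{u+1}$. In $x_i$, the action $a^\circ$ has gap zero and the other actions have gap $M^{-2i}$. At $\beta=M^{2k+1}$,

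$$y_\beta(x_i)=H\min_p\big\{M^{2(k-i)+1}(1-p_{a^\circ})+\Omega(p)\big\}\longrightarrow D\,\mathbf 1\{i\le k\}\qquad(M\to\infty).$$

Suppose a reservoir has values $v_1\le\dots\le v_u$ at the chosen moments, and put $v_0=0$ and $v_{u+1}=D$. Replace the transition into it by a transition into $x_i$ with probability $(v_i-v_{i-1})/D$. At $\beta=M^{2k+1}$, the value of this mixture tends to $v_k$. Hence the optimal policy in every block tends to its policy at the $k$-th moment.

The visitation probability of a root is its discounted reaching probability divided by $H$. For large $M$, we thus have $K_\mu(\Lambda_\infty)\ge2F/(3H)$. If $n=1$, then $u=(4^J-1)/3$ and there are $2u+1\le4^J$ states. ∎

*Proof of Theorem 3.5.* Moving mass $\epsilon$ from the costly group to the other group lowers $\langle p,q\rangle$ by at least $\epsilon D/24$. It raises $\Omega$ by at most $2\epsilon\operatorname{Lip}(\Omega)<\epsilon D/24$. Hence $\omega=0$. Apply Lemma C.3 with $n=1$ and $J=\lfloor\log_4S\rfloor$. ∎

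*Proof of Theorem 3.4(ii).* The upper bounds follow from Section B.3 and (3). For the lower bound we distinguish three cases.

If $D<192$, then $HD\le D^2/\log2$ is bounded by an absolute constant, and $\mathcal K(\infty)\ge1$ suffices.

If $H<7$, use Lemma C.2 with $J=\lfloor e^{N/24}/8\rfloor$, or the bound $\mathcal K(\infty)\ge1$ if this $J$ is zero. This gives $\mathcal K(\infty)\gtrsim e^{D/48}\ge e^{HD/336}$.

Otherwise take $n=\lfloor H/7\rfloor\ge H/14$. By (5), $\omega\le2e^{-D/24}$. Since $D\ge192$,

$$\eta\le\big(2^{5/4}e^{-D/96}\big)^n\le e^{-Dn/192}\le e^{-HD/2688}.$$

Lemma C.3 with a sufficiently large $J$, together with $H\le HD$, gives

$$\mathcal K(\infty)\ge\frac{e^{HD/2688}}{3H}\gtrsim e^{HD/3000}=A^{H^2/3000}.\qquad∎$$
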